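# Exact parameter conditions for a regularized viscosity method with a self-adaptive step size for the split common fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tianchai's iteration for the split common fixed point problem combines a viscosity weight $\beta_n$, a Tikhonov parameter $\epsilon_n$ and a step size that needs no operator norm. It was known to converge strongly when $\epsilon_n\le\beta_n^{2m}$ for some $m>1$. We consider consistent problems in Hilbert spaces for directed operators $S,T$ with $I-S$ and $I-T$ demiclosed at zero. With the other parameters in fixed ranges, we determine all null sequences $\{\beta_n\},\{\epsilon_n\}$ for which the iteration converges strongly on every such problem. There are exactly two regimes. If $\sum\beta_n=\infty$ and $\epsilon_n=o(\beta_n)$ in an averaged sense, the limit is the viscosity solution. If $\sum\epsilon_n^{3/2}=\infty$ and $\beta_n=O(\epsilon_n^{3/2})$ in an averaged sense, it is the minimum-norm solution. The distance to the solution set tends to zero on every such problem if and only if $\sum(\beta_n+\epsilon_n^{3/2})=\infty$. The results hold for a family of step sizes in which $3/2$ is replaced by any exponent in $(1,3/2]$. For power-law parameters, the conditions for the two limits are necessary already for split feasibility problems in dimension at most three.

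**MSC:** 47H09; 47J25; 65J15

**Keywords:** Split feasibility problem; Split common fixed point problem; Viscosity approximation; Tikhonov regularization; Self-adaptive step size

## 1 Introduction

Let $H$ and $K$ be real Hilbert spaces, let $C\subset H$ and $Q\subset K$ be nonempty closed convex sets, and let $A:H\to K$ be a bounded linear operator. The *split feasibility problem* (SFP) of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1.1}$$

Byrne [2] solved it by the CQ algorithm $x_{n+1}=P_C(x_n-\lambda A^*(I-P_Q)Ax_n)$ with $0<\lambda<2/\|A\|^2$. Yang [3] replaced $C$ and $Q$ by halfspaces. For operators $S:H\to H$ and $T:K\to K$, Censor and Segal [4] introduced the *split common fixed point problem* (SCFP) of finding a point of

$$\Omega:=\{x\in\operatorname{Fix}(S):Ax\in\operatorname{Fix}(T)\}.\tag{1.2}$$

The choice $S=P_C$, $T=P_Q$ gives (1.1).

One way to obtain strong convergence is Tikhonov regularization. Xu [5] and Tian and Zhang [6] studied

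$$x_{n+1}=P_C\big(x_n-\lambda_n(A^*(I-P_Q)Ax_n+\epsilon_nx_n)\big).\tag{1.3}$$

They proved convergence to the minimum-norm solution, for step sizes restricted in terms of $\|A\|$.

A second way is Moudafi's viscosity approximation [7], which moves the iterate towards its image under a contraction $h$. López et al. [8] gave a step size for the SFP that does not involve $\|A\|$. Strongly convergent methods with such step sizes are now available for the SCFP with firmly nonexpansive operators [9] and with demicontractive operators [10, 11]; see also the general framework of Cegielski [12].

Tianchai [13] combined the two devices in the scheme

$$\begin{cases}r_n=(I-T)Ax_n,\quad g_n=\frac12\|r_n\|^2+\frac{\epsilon_n}2\|x_n\|^2,\quad d_n=A^*r_n+\epsilon_nx_n,\\[2pt] x_{n+1}=\alpha_nx_n+\beta_nh(x_n)+\gamma_nS(x_n-\lambda_nd_n),\end{cases}\tag{1.4}$$

where $\alpha_n+\beta_n+\gamma_n=1$. His step size is the case $\sigma=1$ of

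$$\lambda_n=\frac{\rho_ng_n}{\|d_n\|^2+\|d_n\|^\sigma+\rho_ng_n},\qquad 1\le\sigma<2.\tag{1.5}$$

He assumed that $\Omega\ne\emptyset$, that $S,T$ are firmly nonexpansive, that $\|(I-T)\cdot\|$ is convex, that $d_n\ne0$, and that $\{\rho_n\}$ and $\{\alpha_n\}$ lie in compact subintervals of $(0,2)$ and $(0,1)$. Theorem 3.1 of [13] states that $x_n\to x^*=P_\Omega h(x^*)$ provided that

(i) $0\le\epsilon_n\le\beta_n^{2m}$ for some $m>1$,

(ii) $\beta_n\to0$ and $\sum\beta_n=\infty$.

Under (i), the Tikhonov term is only a small error. The standard treatment of errors in viscosity methods (see [14]) tolerates terms that are $o(\beta_n)$ or summable, but says nothing about larger ones. The analyses of (1.3) do not apply either, because the step size (1.5) may tend to zero at a rate that depends on the iterates. That the limit of a two-parameter scheme can depend on the ratio of its parameters is familiar from hierarchical fixed point problems [15]. Here the relevant ratio is $\lambda_n\epsilon_n/\beta_n$, which is not known in advance.

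In this paper we classify the null sequences $\{\beta_n\}$, $\{\epsilon_n\}$ completely, for consistent problems with directed operators $S,T$ such that $I-S$ and $I-T$ are demiclosed at zero. The other parameters are subject to condition (P) of Section 3. For $\sigma=1$, $\beta_n=\beta_0(n+1)^{-a}$ and $\epsilon_n=\epsilon_0(n+1)^{-b}$, the outcome is as follows.

| Exponents $a,b>0$ | Behavior of (1.4) on this class |
|---|---|
| $a\le1$ and $b>a$ | always $x_n\to x^*$ |
| $b\le\frac23\min\{a,1\}$ | always $x_n\to P_\Omega0$ |
| $a\le1$ and $\frac23a<b\le a$ | always $\operatorname{dist}(x_n,\Omega)\to0$, but $\{x_n\}$ may diverge |
| $a>1$ and $b>\frac23$ | $\operatorname{dist}(x_n,\Omega)\to0$ may fail |

The theorem of [13] covers the part $b>2a$ of the first row, and the standard error analysis can reach the whole of that row. To our knowledge, the other three rows and the necessary and sufficient conditions for arbitrary null sequences are new.

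## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. An operator $U:H\to H$ with $\operatorname{Fix}(U)\neq\emptyset$ is *directed* if

$$\langle x-Ux,Ux-z\rangle\ge0\qquad\forall x\in H,\ z\in\operatorname{Fix}(U).$$

Equivalently, $\|Ux-z\|^2\le\|x-z\|^2-\|x-Ux\|^2$. The set $\operatorname{Fix}(U)$ is then closed and convex. We say that $I-U$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$ imply $y\in\operatorname{Fix}(U)$.

For an interval $J$ of nonnegative integers, we write $\beta(J)=\sum_{n\in J}\beta_n$ and $\epsilon^q(J)=\sum_{n\in J}\epsilon_n^q$, and similarly for other sequences. A sequence $\{I_k\}$ of finite intervals is *escaping* if $\min I_k\to\infty$.

**Lemma 2.1** ([16]) *A firmly nonexpansive operator $U$ with a fixed point is directed, and $I-U$ is demiclosed at zero. This applies to the projection $P_D$ onto a nonempty closed convex set $D$. In particular, $\langle x-P_Dx,z-P_Dx\rangle\le0$ for $z\in D$.*

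**Lemma 2.2** *Let $\{\varphi_j\}$ be a uniformly bounded sequence of continuous real functions on a compact Hausdorff space $Z$, with $\varphi_j\to0$ pointwise. For each $\eta>0$, some finite convex combination of the $\varphi_j$ is at most $\eta$ on $Z$.*

*Proof* By the Riesz representation theorem and dominated convergence, $\varphi_j\rightharpoonup0$ in $C(Z)$. Apply Mazur's theorem [17, Theorem 3.13]. $\square$

The next lemma is an interval version of Xu's lemma [14].

**Lemma 2.3** *Let $a_n,\nu_n,E_n\ge0$, with $\nu_n\to0$, $E_n\to0$ and $\sum\nu_n=\infty$. Let $\kappa>0$, and suppose that*

$$a_{n+1}\le(1-\kappa\nu_n)a_n+o(\nu_n)+E_n$$

*for large $n$. Suppose also that, for every $\delta>0$, we have $E(I_k)\to0$ whenever $\{I_k\}$ is escaping, $\nu(I_k)\le1$, and $a_n\ge\delta$ on each $I_k$. Then $a_n\to0$.*

*Proof* Fix $\delta>0$. Choose $N$ so that, for $n\ge N$, the recursion holds, $\nu_n\le\frac12$, $E_n\le\delta$, and the term $o(\nu_n)$ is at most $\min\{\delta,\kappa\delta\nu_n/4\}$. Enlarging $N$, we also have $E(J)\le\kappa\delta/4$ for every interval $J\subset[N,\infty)$ with $\nu(J)\le1$ on which $a_n\ge\delta$.

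Suppose that $a_n\ge\delta$ on $J=[m,l)$, where $m\ge N$. Split $J$ into at most $1+2\nu(J)$ intervals of $\nu$-sum at most $1$. Summing the recursion gives

$$a_l\le a_m-\frac{\kappa\delta}4\nu(J)+\frac{\kappa\delta}4.$$

Hence $a_n<\delta$ infinitely often. If $m>N$ and $a_{m-1}<\delta$, then $a_m\le3\delta$. Therefore $\limsup a_n\le3\delta+\kappa\delta/4$, and $\delta$ was arbitrary. $\square$

**Lemma 2.4** *Let $D\subset H$ be nonempty, closed and convex. Let $y_n$ be distinct points whose weak cluster points all lie in $D$. Let $y_n'\ne y_n$ satisfy $\langle y_n-y_n',y_n'-z\rangle\ge0$ for all $z\in D$. Define $Uy_n=y_n'$, and $U=P_D$ elsewhere. Then $U$ is directed, $\operatorname{Fix}(U)=D$, and $I-U$ is demiclosed at zero.*

*Proof* The inequality forces $y_n\notin D$, and the first two assertions follow. Let $z_j\rightharpoonup z$ and $z_j-Uz_j\to0$. If infinitely many $z_j$ lie outside $\{y_n\}$, their distances to $D$ tend to zero, so $z\in D$. Otherwise $z_j=y_{n_j}$ for large $j$. Since $y_n\ne y_n'$, we have $n_j\to\infty$, and again $z\in D$. $\square$

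## 3 Main result

Fix $\sigma\in[1,2)$ and put

$$q=2-\frac\sigma2,$$

so that $q=3/2$ for the step size of [13]. We set $\lambda_n=0$ when $g_n=0$. The parameters are always assumed to satisfy the following condition.

**(P)** $\alpha_n,\beta_n\ge0$, $\gamma_n\ge\bar\gamma>0$, $\alpha_n+\beta_n+\gamma_n=1$, $\rho_n\in[\rho_-,\rho_+]\subset(0,4)$, $\epsilon_n\in[0,1]$, $\beta_n\to0$ and $\epsilon_n\to0$.

We consider three further conditions.

**(C0)** $\sum(\beta_n+\epsilon_n^q)=\infty$.

**(C1)** $\sum\beta_n=\infty$, and $\epsilon(I_k)\to0$ for every escaping sequence with $\beta(I_k)\le1$.

**(C2)** $\sum\epsilon_n^q=\infty$, and $\beta(I_k)\to0$ for every escaping sequence with $\epsilon^q(I_k)\to0$.

The interval condition in (C1) holds if $\epsilon_n=o(\beta_n)$. The one in (C2) holds if $\beta_n=O(\epsilon_n^q)$. In both cases a summable term may be added.

**Theorem 3.1** *Let $S:H\to H$ and $T:K\to K$ be directed operators on real Hilbert spaces, with $I-S$ and $I-T$ demiclosed at zero. Let $A:H\to K$ be bounded and linear, and let $h:H\to H$ be an $\alpha$-contraction, $\alpha\in(0,1)$. Assume that $\Omega\ne\emptyset$. Let $x^*$ be the unique fixed point of $P_\Omega h$, and let $x^\dagger=P_\Omega0$. Under (P), for any $x_0\in H$, the sequence generated by (1.4)–(1.5) has the following properties.*

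(i) *If (C0) holds, then $\{x_n\}$ is relatively compact in norm and $\operatorname{dist}(x_n,\Omega)\to0$.*

(ii) *If (C1) holds, then $x_n\to x^*$.*

(iii) *If (C2) holds, then $x_n\to x^\dagger$.*

*Proof* The letters $c$ and $M$ denote positive constants, independent of $n$, whose values may change. Put

$$u_n=x_n-\lambda_nd_n,\quad s_n=Su_n,\quad X_n=\|x_n\|,\quad R_n=\|r_n\|,$$

$$\mu_n=\gamma_n\lambda_n\epsilon_n,\quad\nu_n=\beta_n+\mu_n,\quad\Delta_n=\|u_n-s_n\|^2+\lambda_nR_n^2.$$

Then $0\le\lambda_n\le1$, $\nu_n\le1$ and $\nu_n\to0$. Since $S$ and $T$ are directed, every $z\in\Omega$ satisfies

$$\langle r_n,Ax_n-Az\rangle\ge R_n^2,\qquad\|s_n-z\|^2\le\|u_n-z\|^2-\|u_n-s_n\|^2.\tag{3.1}$$

Expanding $\|u_n-z\|^2$, we obtain

$$\|s_n-z\|^2\le\|x_n-z\|^2-\|u_n-s_n\|^2-2\lambda_nR_n^2-2\lambda_n\epsilon_n\langle x_n,x_n-z\rangle+\lambda_n^2\|d_n\|^2.\tag{3.2}$$

*Step 1. Boundedness.* Fix $p\in\Omega$. Since $\lambda_n\|d_n\|^2\le\rho_+g_n$, inequality (3.2) gives

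$$\|s_n-p\|^2\le\|x_n-p\|^2-\lambda_n\epsilon_nX_n\big((2-\rho_+/2)X_n-2\|p\|\big).$$

Let $L_0=4\|p\|/(4-\rho_+)$ and $L^2=(L_0+\|p\|)^2+2L_0\|p\|$. Considering $X_n\ge L_0$ and $X_n<L_0$ separately, we get $\|s_n-p\|\le\max\{\|x_n-p\|,L\}$. Induction now yields

$$\|x_n-p\|\le\max\Big\{\|x_0-p\|,\ L,\ \frac{\|h(p)-p\|}{1-\alpha}\Big\}.$$

By (3.1), $R_n\le\|Ax_n-Ap\|$. So $X_n$, $R_n$, $d_n$, $g_n$ and $h(x_n)$ are bounded.

*Step 2. Estimates for the step size.* By (1.5),

$$\lambda_n\|d_n\|^2\le\rho_+g_n\min\{1,\|d_n\|^{2-\sigma}\}\le\frac{\rho_+}2R_n^2+M\epsilon_n\|d_n\|^{2-\sigma}.$$

If $R_n\le\epsilon_n^{1/4}$, then $\|d_n\|\le M\epsilon_n^{1/4}$. Otherwise $\epsilon_n\le\epsilon_n^{1/2}R_n^2$. Fixing $\kappa\in(\rho_+/2,2)$, we conclude that for large $n$

$$\lambda_n\|d_n\|^2\le\kappa R_n^2+o(1)\epsilon_n.\tag{3.3}$$

Consequently,

$$\|u_n-x_n\|^2+\|s_n-x_n\|^2\le M\Delta_n+o(\mu_n).\tag{3.4}$$

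The denominator in (1.5) is at most $M(R_n^\sigma+\epsilon_nX_n^\sigma)$. Thus, whenever $g_n>0$,

$$\lambda_n\ge c\,\frac{R_n^2+\epsilon_nX_n^2}{R_n^\sigma+\epsilon_nX_n^\sigma}\ge c\min\{R_n,X_n\}^{2-\sigma}.\tag{3.5}$$

The first inequality also gives $\lambda_n\ge cR_n^2$, so $R_n^4\le M\Delta_n$. Together with (3.4) and demiclosedness, this shows that along any subsequence

$$\Delta_{n_k}\to0,\quad x_{n_k}\rightharpoonup w\quad\Longrightarrow\quad w\in\Omega.\tag{3.6}$$

Next we claim that, for each $\eta\in(0,1]$ and all large $n$,

$$\epsilon_n^qX_n^3\le M(\eta\mu_n+\eta^{-3}\Delta_n),\tag{3.7}$$

with $M$ independent of $\eta$. We may assume that $\epsilon_nX_n>0$ and $\epsilon_n^{1-\sigma/2}\le\eta^\sigma$. Put $Y=\eta\sqrt{\epsilon_n}X_n$, so that $\epsilon_nX_n^\sigma\le Y^\sigma$.

If $R_n\le Y$, then (3.5) gives $\lambda_n\ge c\epsilon_nX_n^2Y^{-\sigma}$. Hence $\epsilon_n^qX_n^{2-\sigma}\le M\eta^\sigma\mu_n$.

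If $R_n>Y$, then (3.5) gives $\lambda_n\ge cR_n^{2-\sigma}$. Hence $\Delta_n\ge cY^{4-\sigma}=c\eta^{4-\sigma}\epsilon_n^qX_n^{4-\sigma}$.

Since $\sigma\ge1$ and $X_n$ is bounded, (3.7) follows in both cases.

*Step 3. The basic inequality.* Write $x_{n+1}=w_n+\beta_n(h(x_n)-x_n)$, where $w_n=(1-\gamma_n)x_n+\gamma_ns_n$. For $z\in\Omega$, convexity of the squared norm gives

$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&(1-\gamma_n)\|x_n-z\|^2+\gamma_n\|s_n-z\|^2\\&+2\beta_n\langle h(x_n)-x_n,x_n-z\rangle+M\beta_n\|s_n-x_n\|+M\beta_n^2.\end{aligned}$$

By (3.4),

$$2\beta_n\|s_n-x_n\|\le\beta_n^{3/2}+\beta_n^{1/2}\|s_n-x_n\|^2\le o(\nu_n)+o(1)\Delta_n.$$

Inserting (3.2) and (3.3), we find for large $n$ that

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c_0\Delta_n-2\langle\nu_nx_n-\beta_nh(x_n),x_n-z\rangle+o(\nu_n),$$

with a fixed $c_0>0$. Put $\theta=1-\alpha$. The map $\nu_nI-\beta_nh$ is $\theta\nu_n$-strongly monotone, so

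$$\|x_{n+1}-z\|^2\le(1-2\theta\nu_n)\|x_n-z\|^2-c_0\Delta_n+2\langle\beta_nh(z)-\nu_nz,x_n-z\rangle+o(\nu_n).\tag{3.8}$$

The constant $c_0$, the term $o(\nu_n)$ and the index from which (3.8) holds are all independent of $z\in\Omega$.

Each of (C1) and (C2) implies (C0). We now distinguish two cases.

*Case 1.* Suppose that (C0) holds and $\sum\nu_n<\infty$. Then (C1) fails and $\sum\epsilon_n^q=\infty$. By (3.8), $\sum\Delta_n<\infty$ and $\|x_n-z\|$ converges for every $z\in\Omega$.

Taking $\eta=1$ in (3.7) gives $\sum\epsilon_n^qX_n^3<\infty$, so a subsequence of $\{x_n\}$ tends to $0$. By (3.6), $0\in\Omega$. Hence $\|x_n\|$ converges and $x_n\to0=x^\dagger$. This proves the theorem in Case 1.

*Case 2.* Suppose that $\sum\nu_n=\infty$. We first prove the conclusion of (i), together with

$$\Delta(I_k)\to0\quad\text{for every escaping sequence with }\nu(I_k)\le1.\tag{3.9}$$

Let $B$ be a closed ball containing $p$ and all $x_n$, taken in the closed linear span of these points. The set $Z=\Omega\cap B$ is nonempty, convex, separable and weakly compact. Choose $\{p_j\}$ norm dense in $Z$, and put $Z_j=\operatorname{conv}\{p_1,\dots,p_j\}$ and $P_j=P_{Z_j}$. Define

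$$\varphi_j(x)=|\langle P_jx,x-P_jx\rangle|+|\langle h(P_jx),x-P_jx\rangle|,\qquad x\in B.$$

The map $P_j$ factors through the orthogonal projection onto the finite-dimensional span of $Z_j$. It is therefore continuous from the weak topology to the norm topology, and $\varphi_j$ is weakly continuous on $B$. Moreover, $0\le\varphi_j(x)\le M\operatorname{dist}(x,Z_j)$, with $M$ independent of $j$. So the $\varphi_j$ are uniformly bounded on $B$ and tend to zero pointwise on $Z$.

Fix $\eta>0$. By Lemma 2.2, there is a convex combination $\varphi=\sum_{j\le l}t_j\varphi_j$ with $\varphi\le\eta$ on $Z$. There is then a constant $M_\eta$ such that

$$\varphi(x_n)\le2\eta+M_\eta\Delta_n\quad\text{for large }n.$$

Indeed, otherwise $\varphi(x_{n_k})>2\eta+k\Delta_{n_k}$ along a subsequence, which forces $\Delta_{n_k}\to0$. A weak cluster point $w$ of this subsequence lies in $Z$ by (3.6) and satisfies $\varphi(w)\ge2\eta$, a contradiction.

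Let $V_n=\sum_{j\le l}t_j\operatorname{dist}(x_n,Z_j)^2$. Apply (3.8) with $z=P_jx_n$, multiply by $t_j$, and sum over $j$. Since $\nu_n\to0$, for large $n$ we obtain

$$\begin{aligned}V_{n+1}&\le(1-2\theta\nu_n)V_n-c_0\Delta_n+2\nu_n\varphi(x_n)+o(\nu_n)\\&\le(1-2\theta\nu_n)V_n-\frac{c_0}2\Delta_n+5\eta\nu_n.\end{aligned}\tag{3.10}$$

Because $\sum\nu_n=\infty$, it follows that

$$\limsup_{n\to\infty}\operatorname{dist}(x_n,Z_l)^2\le\limsup_{n\to\infty}V_n\le\frac{5\eta}{2\theta}.$$

Here $Z_l$ is a norm compact subset of $\Omega$ and $\eta$ is arbitrary. Thus $\{x_n\}$ is totally bounded and $\operatorname{dist}(x_n,\Omega)\to0$, which proves (i). Summing (3.10) over $I_k$ gives

$$\limsup_{k\to\infty}\frac{c_0}2\Delta(I_k)\le\frac{5\eta}{2\theta}+5\eta.$$

Letting $\eta\to0$ proves (3.9).

Assume (C1), and put $a_n=\|x_n-x^*\|^2$. By (i) and Lemma 2.1, $\limsup\langle h(x^*)-x^*,x_n-x^*\rangle\le0$. Since $\mu_n\le\epsilon_n$, inequality (3.8) gives

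$$a_{n+1}\le(1-2\theta\nu_n)a_n+o(\nu_n)+M\epsilon_n.$$

As $\nu(I_k)\le1$ implies $\beta(I_k)\le1$, Lemma 2.3 applies. This proves (ii).

Assume (C2), and put $a_n=\|x_n-x^\dagger\|^2$. Now $\limsup\langle-x^\dagger,x_n-x^\dagger\rangle\le0$, so

$$a_{n+1}\le(1-2\theta\nu_n)a_n+o(\nu_n)+M\beta_n.$$

Let $\{I_k\}$ be escaping, with $\nu(I_k)\le1$ and $a_n\ge\delta>0$ on $I_k$. There is $\delta'>0$ such that $X_n\ge\delta'$ on $I_k$ for large $k$. If $x^\dagger=0$, this follows from $a_n\ge\delta$. If $x^\dagger\ne0$, it follows from $X_n\ge\|x^\dagger\|-\operatorname{dist}(x_n,\Omega)$.

By (3.7) and (3.9),

$$(\delta')^3\limsup_{k\to\infty}\epsilon^q(I_k)\le M\eta\qquad\text{for every }\eta\in(0,1].$$

Hence $\epsilon^q(I_k)\to0$, and (C2) gives $\beta(I_k)\to0$. Lemma 2.3 now proves (iii). $\square$

In the next theorem, "for all data" means for all $H,K,A,S,T,h,x_0$ as in Theorem 3.1.

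**Theorem 3.2** *Fix $\sigma\in[1,2)$ and parameter sequences satisfying (P).*

(i) *$\operatorname{dist}(x_n,\Omega)\to0$ for all data if and only if (C0) holds.*

(ii) *$\{x_n\}$ converges strongly for all data if and only if (C1) or (C2) holds.*

(iii) *$x_n\to x^*$ for all data if and only if (C1) holds, and $x_n\to x^\dagger$ for all data if and only if (C2) holds.*

*Proof* Sufficiency is Theorem 3.1. If (C0) fails, Example 5.2 gives a sequence that stays away from $\Omega$ and has no strongly convergent subsequence. If (C0) holds but (C1) and (C2) both fail, Example 5.3 gives a divergent sequence. This proves (i) and (ii). Part (iii) follows from (ii) and Theorem 3.1, because there are data with $x^*\ne x^\dagger$. $\square$

Taking $S=P_C$ and $T=P_Q$ gives the following consequences.

**Corollary 3.3** *Let $\beta_n=\beta_0(n+1)^{-a}$ and $\epsilon_n=\epsilon_0(n+1)^{-b}$, where $a,b,\beta_0,\epsilon_0>0$, and assume (P). Consider (1.4)–(1.5) for all consistent SFPs, all contractions $h$ and all starting points.*

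(i) *The iterates always converge strongly to $x^*$ if and only if $a\le1$ and $b>a$.*

(ii) *They always converge strongly to $x^\dagger$ if and only if $qb\le\min\{a,1\}$.*

*Proof* For these sequences, (C1) and (C2) reduce to the stated inequalities. Sufficiency follows from Theorem 3.1. Necessity follows from Examples 5.1 and 5.4. $\square$

**Corollary 3.4** *Let the SFP be consistent. Let $\rho_n\in[\rho_-,\rho_+]\subset(0,4)$, $\epsilon_n\in[0,1]$, $\epsilon_n\to0$ and $\sum\epsilon_n^q=\infty$. Then (1.3) with the step size (1.5) converges strongly to the minimum-norm solution.*

*Proof* Take $\alpha_n=\beta_n=0$ in Theorem 3.1(iii). $\square$

**Remark 3.5** The hypotheses of [13, Theorem 3.1] imply (P) and (C1), so that theorem is contained in Theorem 3.1(ii).

Corollary 3.4 needs neither $\|A\|$ nor a bound on the variation of $\{\epsilon_n\}$. Its divergence condition is stronger than the condition $\sum\epsilon_n=\infty$ of [6], but it admits any $\epsilon_n=(n+1)^{-b}$ with $0<b<1$ when $\sigma$ is close enough to $2$.

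Demicontractive operators with known constants are also covered, provided they satisfy the demiclosedness assumption. If $U$ is $k$-demicontractive, then $I-\frac{1-k}2(I-U)$ is directed and has the same fixed points.

## 4 Applications

We now treat the halfspace relaxation of [3] and [13, Theorem 4.1]. Let

$$C=\{x\in H:f_1(x)\le0\},\qquad Q=\{y\in K:f_2(y)\le0\},$$

where $f_1,f_2$ are continuous convex functions whose subdifferentials are bounded on bounded sets. Choose $\xi_n\in\partial f_1(x_n)$ and $\zeta_n\in\partial f_2(Ax_n)$, and put

$$C_n=\{x:f_1(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:f_2(Ax_n)+\langle\zeta_n,y-Ax_n\rangle\le0\}.$$

**Theorem 4.1** *In this setting, let $\Omega=C\cap A^{-1}(Q)\ne\emptyset$, let $h$ be a contraction, and assume (P). Generate $\{x_n\}$ by (1.4)–(1.5), using $P_{C_n}$ and $P_{Q_n}$ for $S$ and $T$ at step $n$. Then conclusions (i)–(iii) of Theorem 3.1 hold.*

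*Proof* The proof of Theorem 3.1 uses the operators only through (3.1) and (3.6). The inequalities (3.1) hold because $C\subset C_n$ and $Q\subset Q_n$. Since $s_n\in C_n$ and $Ax_n-r_n\in Q_n$,

$$f_1(x_n)\le\|\xi_n\|\|x_n-s_n\|,\qquad f_2(Ax_n)\le\|\zeta_n\|R_n.$$

If $\Delta_{n_k}\to0$, both right-hand sides tend to zero along $\{n_k\}$, by (3.4) and $R_n^4\le M\Delta_n$. Weak lower semicontinuity of $f_1$ and $f_2$ gives (3.6). $\square$

## 5 Examples

The following examples prove the necessity statements of Section 3. We assume (P), take $K=H$ and $A=I$, and keep the notation from the proof of Theorem 3.1. In Examples 5.1, 5.3 and 5.4, the first coordinate of $x_n$ satisfies

$$\xi_{n+1}=\xi_n+\beta_n(1-\xi_n)-\mu_n\xi_n,\qquad\xi_n\in[0,1].\tag{5.1}$$

**Example 5.1** (Necessity of (C1) for the SFP) Let $H=C=Q=\mathbb R$, $h\equiv1$ and $x_0=\frac12$. Then $x_n=\xi_n$ satisfies (5.1), with $x^*=1$ and $x^\dagger=0$.

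Suppose that $\xi_n\to1$. Since $1-\xi_{n+1}\ge(1-\beta_n)(1-\xi_n)$ and $\beta_n<1$, we have $\sum\beta_n=\infty$. By (3.5) with $R_n=0$, we have $\mu_n\ge c\epsilon_n$ for large $n$. Summing (5.1) over an escaping sequence with $\beta(I_k)\le1$ gives $\mu(I_k)\to0$, and hence $\epsilon(I_k)\to0$. Thus (C1) holds.

**Example 5.2** (Failure of (C0)) Suppose that $\sum(\beta_n+\epsilon_n^q)<\infty$. Let $H=\ell^2$, with orthonormal basis $f_0,f_1,\dots$, and let $S=I$ and $h=0$. Put

$$t_n=\tfrac14\big(\sqrt{\epsilon_n}+(n+1)^{-1/(3-\sigma)}\big)\in(0,\tfrac12].$$

Then $\epsilon_n\le16t_n^2$, $\sum t_n^{4-\sigma}<\infty$ and $\sum t_n^{3-\sigma}=\infty$.

We construct the iterates first and define $T$ afterwards. Given $x_n\ne0$ and a unit vector $e_n\perp x_n$, prescribe

$$r_n=t_n^2x_n-t_n\sqrt{1-t_n^2}\,X_ne_n.$$

Then $\langle r_n,x_n\rangle=R_n^2=t_n^2X_n^2$ and $t_nX_n/2\le\|d_n\|\le9t_nX_n$. For $X_n\le1$, formula (1.5) gives

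$$c(t_nX_n)^{2-\sigma}\le\lambda_n\le M(t_nX_n)^{2-\sigma},$$

with $c,M$ depending only on the parameters. The next iterate is

$$x_{n+1}=\omega_nx_n+\gamma_n\lambda_nt_n\sqrt{1-t_n^2}\,X_ne_n,\qquad\omega_n=1-\beta_n-\gamma_n\lambda_n(t_n^2+\epsilon_n).$$

Since $\langle d_n,x_n\rangle=2g_n$, we have $\|u_n\|^2\le X_n^2-(4-\rho_n)\lambda_ng_n$. Thus $X_{n+1}<X_n$.

Take $x_0=X_0f_0$, with $X_0\in(0,1]$ so small that $\lambda_n(t_n^2+\epsilon_n)\le\frac12$ whenever $X_n\le X_0$. Then $\omega_n\ge\bar\gamma/2$ and $\sum(1-\omega_n)<\infty$, so $\inf X_n>0$. The angle $\vartheta_n$ between $x_n$ and $x_{n+1}$ satisfies

$$ct_n^{3-\sigma}\le\tan\vartheta_n\le Mt_n^{3-\sigma}.$$

Hence $\vartheta_n\to0$ and $\sum\vartheta_n=\infty$, for any choice of the $e_n$.

Choose the $e_n$ in stages. Stage $k\ge1$ starts at an iterate with unit direction $v_k\in\operatorname{span}\{f_0,\dots,f_{k-1}\}$. Turn the iterates in the plane of $v_k$ and $f_k$, towards $f_k$, until the accumulated angle first reaches or exceeds $\pi/2$. Every stage is finite, and $\|v_{k+1}-f_k\|\to0$. Therefore $x_n\rightharpoonup0$.

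The $x_n$ are distinct, so Lemma 2.4 with $D=\{0\}$ gives an admissible operator $T$ with $Tx_n=x_n-r_n$. For this problem $\Omega=\{0\}$ and $\inf\|x_n\|>0$. No subsequence converges strongly.

**Example 5.3** (Divergence between the two regimes) Suppose that (C0) holds and that (C1) and (C2) both fail. Then there are $\delta>0$ and escaping sequences $\{I_k\}$, $\{J_k\}$ with

$$\beta(I_k)\le1,\quad\epsilon(I_k)\ge\delta,\qquad\epsilon^q(J_k)\to0,\quad\beta(J_k)\ge\delta.$$

Indeed, if $\sum\beta_n<\infty$, then (C0) gives $\sum\epsilon_n=\infty$, which supplies the $I_k$. If $\sum\epsilon_n^q<\infty$, then (C0) gives $\sum\beta_n=\infty$, which supplies the $J_k$. In the remaining cases the interval conditions themselves fail.

Passing to subsequences, we assume that all these intervals are disjoint and that $\sum_k\epsilon^q(J_k)<\infty$. Put $J=\bigcup J_k$. For $\tau\in(0,1)$, define

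$$R_n=\begin{cases}\sqrt{\epsilon_n},&n\in J,\ \epsilon_n>0,\\ \tau2^{-n}\epsilon_n,&n\notin J,\ \epsilon_n>0,\\ \tau2^{-n},&\epsilon_n=0,\end{cases}$$

$$\ell_n=16(R_n^2+2\epsilon_n)R_n^{2-\sigma},\qquad\delta_n=\Big(\sum_{j\ge n}\ell_j+4\sup_{j\ge n}R_j^2\Big)^{1/2}.$$

Then $\sum\ell_n<\infty$ and $\delta_n\to0$. By discarding finitely many $J_k$ and taking $\tau$ small, we arrange that $\delta_0<1$.

Let $H=\mathbb R\times\mathbb R\times\mathbb R^2$, $\Omega=\{(\xi,1,0):\xi\in\mathbb R\}$ and $h\equiv x_0=(1,0,0)$. Fix distinct unit vectors $e_n\in\mathbb R^2$. We construct iterates

$$x_n=(\xi_n,1-D_n,0),\qquad\xi_n\in[0,1],\quad\delta_n<D_n\le1.$$

Given $x_n$, we have $R_n<D_n/2$. Prescribe

$$r_n=\Big(0,\ -\frac{R_n^2}{D_n},\ R_n\sqrt{1-R_n^2/D_n^2}\;e_n\Big).$$

Then $\langle r_n,x_n-z\rangle=\|r_n\|^2=R_n^2$ for $z\in\Omega$. Since $\|d_n\|\ge R_n/2$ and $X_n^2\le2$,

$$\lambda_n\le8(R_n^2+2\epsilon_n)R_n^{-\sigma},\qquad2\lambda_nR_n^2\le\ell_n.\tag{5.2}$$

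The second coordinate of $u_n$ is $1-D_n'$, where

$$D_n'=D_n+\lambda_n\epsilon_n(1-D_n)-\lambda_nR_n^2/D_n\in[3D_n/4,1].$$

For some $\zeta_n\in[0,1]$, prescribe

$$s_n=\big((1-\lambda_n\epsilon_n)\xi_n,\ 1-\zeta_nD_n',\ 0\big).$$

Then $\langle u_n-s_n,s_n-z\rangle=\zeta_n(1-\zeta_n)(D_n')^2\ge0$ for $z\in\Omega$. The next iterate satisfies (5.1) and

$$D_{n+1}=\alpha_nD_n+\beta_n+\gamma_n\zeta_nD_n'\le1.$$

For $\zeta_n=0$, this number is at most $(1-\bar\gamma)D_n+\beta_n$. For $\zeta_n=1$, it is at least the positive number $D_n-\lambda_nR_n^2/D_n$, whose square exceeds $\delta_n^2-\ell_n\ge\delta_{n+1}^2$. We can therefore choose $\zeta_n$ so that $D_{n+1}\notin\{D_0,\dots,D_n\}$ and

$$\delta_{n+1}<D_{n+1}\le\max\{\delta_{n+1},(1-\bar\gamma)D_n+\beta_n\}+2^{-n}.$$

It follows that $D_n\to0$, and also that $\operatorname{dist}(u_n,\Omega)\to0$.

The $x_n$ are distinct. The last component of $u_n$ is a negative multiple of $e_n$, so the $u_n$ are distinct and $s_n\ne u_n$. Lemma 2.4 gives admissible operators $S,T$ with fixed point set $\Omega$, such that $Su_n=s_n$ and $Tx_n=x_n-r_n$.

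By (5.2), $\mu_n\le24\epsilon_n^q$ on $J$, so $\mu(J_k)\to0$. For large $n\notin J$ with $\epsilon_n>0$, we have $R_n\le\epsilon_n$ and $X_n\ge\frac12$. For these $n$, (3.5) gives $\mu_n\ge c\epsilon_n$.

Suppose that $\xi_n$ converges. Summing (5.1) over $J_k$ shows that its limit is $1$. Summing (5.1) over $I_k$ then gives $\mu(I_k)\to0$, which contradicts $\mu(I_k)\ge c\delta$. Hence $\{x_n\}$ diverges.

**Example 5.4** (The exponent $q$ for the SFP) Let $\beta_n,\epsilon_n$ be as in Corollary 3.3, with $qb>\min\{a,1\}$. Choose an integer $m\ge2$ so large that

$$q_m:=2-\frac{\sigma m}{2m-1}<q\quad\text{satisfies}\quad q_mb>\min\{a,1\}.$$

Then $\epsilon_n^{q_m}$ is either summable or $o(\beta_n)$. In $H=\mathbb R^3$, take $h\equiv x_0=(1,0,0)$ and

$$C=\{(\xi,v,y):y=0\},\qquad Q=\{(\xi,v,y):y\ge\max\{1-v,0\}^m\}.$$

Here $x^\dagger=(0,1,0)$.

If $x_n=(\xi_n,1-D_n,0)$ with $0<D_n\le1$, then

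$$r_n=(0,-m\tau_n^{2m-1},-\tau_n^m),\qquad\text{where }\tau_n+m\tau_n^{2m-1}=D_n.$$

Thus $D_n/(m+1)\le\tau_n\le D_n$ and $\|d_n\|\ge\tau_n^m\ge R_n/(m+1)$. The next iterate has the same form, with (5.1) and

$$D_{n+1}=D_n+\nu_n(1-D_n)-\gamma_n\lambda_nm\tau_n^{2m-1}\in[\tau_n,1].$$

Put $\delta_n=\min\{\frac12,(\epsilon_n/(2m))^{1/(2m-1)}\}$, a nonincreasing sequence. If $D_n\le\delta_n$, then $m\tau_n^{2m-1}\le\epsilon_n(1-D_n)$, so $D_{n+1}\ge D_n$. Otherwise $D_{n+1}\ge\delta_n/(m+1)$. By induction, $D_n\ge\delta_n/(m+1)$ for all $n$. Therefore

$$R_n\ge c\epsilon_n^{m/(2m-1)}.$$

Suppose that $x_n\to x^\dagger$. Then $X_n\to1$, and (3.5) gives $R_n^{4-\sigma}\le M\Delta_n$ for large $n$. Using $\lambda_n\le\rho_+g_n\|d_n\|^{-\sigma}$ and $\epsilon_nR_n^{2-\sigma}\le\epsilon_n^q+R_n^{4-\sigma}$, we get

$$\mu_n\le M\big(\epsilon_nR_n^{2-\sigma}+\epsilon_n^2R_n^{-\sigma}\big)\le M\big(\Delta_n+\epsilon_n^{q_m}\big).\tag{5.3}$$

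Since $\xi_{n+1}\ge(1-\mu_n)\xi_n$, $\mu_n<1$ and $\xi_n\to0$, we have $\sum\nu_n=\infty$. Choose an escaping sequence with $\frac12\le\nu(I_k)\le1$. By (3.9) and (5.3), $\mu(I_k)\to0$, so $\beta(I_k)\ge\frac12-o(1)$. By (5.1), $\xi_n$ increases by at least $\frac12-o(1)$ across $I_k$. This contradicts $\xi_n\to0$, so $x_n\not\to x^\dagger$.

## 6 Conclusion

Under (P), the iteration (1.4)–(1.5) converges strongly on all consistent problems with directed operators satisfying the demiclosedness assumption exactly in the regimes (C1) and (C2). These regimes select the viscosity solution and the minimum-norm solution, respectively. The weaker condition (C0) is exactly what is needed for the distance to the solution set to tend to zero on all such problems.

The operators in Examples 5.2 and 5.3 are not required to be continuous. For the smaller class of projections, we have proved necessity only for convergence to a prescribed limit: (C1) for arbitrary parameters and (C2) for power laws. We have not determined the exact condition for strong convergence to an unspecified limit in that class.
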